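# Optimal Support-to-Future Transfer for Test-Time Neural Operator Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen beam of neural operators can be ranked by replaying each candidate on an observed trajectory prefix. The existing guarantee for this hindcasting rule is built from worst-case error envelopes, which stay large even when the replay is perfect. We replace it with matching upper and lower bounds. Under the same Lipschitz hypotheses, we determine the minimax selection regret up to an absolute constant in the small-error regime. For nonexpansive maps it is $H\min\{\delta,d/h\}$, whereas hindcasting can incur order $H\delta$. Here $h$ and $H$ are the replay and forecast lengths, $\delta$ is the one-step discrepancy, and $d$ is the observed drift. For advection–diffusion, viscous Burgers and two-dimensional Navier–Stokes, regret exponentially small in the number of observed frames is attainable with arbitrary candidates. For stable analytic candidates, we obtain the sharp transfer law of hindcasting itself: replay error $\eta$ implies future error $O(\eta^\theta/\log(e/\eta))$, where $\theta$ is a harmonic measure. This gives a sharp oracle inequality and shows that hindcasting is minimax optimal under bounded observation noise when the beam contains the true map.

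## 1 Introduction

Neural Operator Splitting (NOS) fits unseen dynamics by searching over compositions of frozen operators and ranking them by one-step error (Serrano et al., 2026). HINDCAST-NOS reranks the final beam by closed-loop error on the observed prefix (Anonymous, 2026). The main theorem of that work bounds the resulting regret, meaning the excess future error over the best candidate in the beam.

The radius in that theorem depends on Lipschitz constants, uniform one-step discrepancies and the drift of the trajectory. It does not decrease with the measured replay error. When the drift is large, the same regret bound holds for an arbitrary choice of candidate. This leaves two questions. What is the best guarantee available to any support-only selector? How much does a small hindcast error say about the future?

Our contributions are:

- **The optimal radius under the existing hypotheses.** Scoring forecasts against a proxy built from the prefix improves the earlier radius by an unbounded factor. We prove a matching lower bound for all selectors (Theorems 4.1 and 4.2(a)).
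- **Exponentially small regret for the three benchmark PDEs.** This uses time analyticity of the true solution and assumes nothing about the candidates (Theorems 4.1 and 4.2(b), Proposition 4.6).
- **The sharp transfer law for unchanged HINDCAST-NOS.** For regular candidates, we bound future error by replay error, replay error by future error, and the selected candidate's error by the oracle's. All three bounds are attained up to constants (Theorems 4.3 and 4.4, Corollary 4.5).

## 2 Background and Problem Setting

The closest result is Theorem 4.1 of Anonymous (2026), recalled below. That paper also proves multiplicative oracle factors, within a two-coordinate linear model. Somalwar et al. (2026) compare one-step and multi-step predictors for linear systems, and Wei et al. (2026) document ranking reversals between refreshed and closed-loop evaluation. Liang and Liu (2026) rank neural operators by distance to a shared proxy computed from the governing equation. Section 3 uses the same scoring principle with proxies that need no equation.

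Our analytic tools have classical sources. Blaschke-product recovery of bounded analytic functions is due to Osipenko (1972, 1976). Fractional-power stability of analytic continuation comes from the two-constants theorem (see Ransford, 1995; Trefethen, 2020). Demanet and Townsend (2016) obtain such rates, up to logarithms, for a scalar function on a Bernstein ellipse with uniformly perturbed equispaced samples. Hindcasting supplies only a *mean* of *accumulated* errors, and the forecast restarts from a new state. We handle both features without losing a logarithm or a power of the number of steps.

### 2.1 Support-only operator selection

States lie in a real Hilbert space $\mathcal X$ with complexification $\mathcal X_{\mathbb C}$. The trajectory satisfies $u_{t+1}=G(u_t)$ and has nonzero frames. We index the last $h+1$ observed frames as $u_0,\dots,u_h$ and the future frames as $u_{h+1},\dots,u_N$, where $N=h+H$. Put $y=u_h$ and $\tau=H/h$.

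For a candidate $F_c$ in a finite beam $\mathcal R$, the error at origin $t$ and lead $j$ is
$$e_c(t,j)=F_c^j(u_t)-u_{t+j}.$$
Let $\mathcal H$ be a set of replay lengths with maximum $h$. The hindcast score and the future normalized error (NRMSE) are
$$P_c=\frac1{|\mathcal H|}\sum_{\ell\in\mathcal H}\frac1\ell\sum_{j=1}^{\ell}\frac{\|e_c(h-\ell,j)\|}{\|u_{h-\ell+j}\|},\qquad E_c=\frac1H\sum_{j=1}^H\frac{\|e_c(h,j)\|}{\|u_{h+j}\|}.$$
HINDCAST-NOS returns $\hat c_{\rm HC}\in\arg\min_cP_c$. The regret of a choice $\hat c$ is $E_{\hat c}-E_\star$, where $E_\star=\min_cE_c$.

A *selector* is any rule, possibly randomized, that sees the prefix and the candidate maps. The *minimax regret* of a class of instances is the smallest worst-case expected regret of a selector that knows the class.

### 2.2 The existing transfer bound

Anonymous (2026) assumes $h\le H$, writes $d$ for the drift $\|u_h-u_0\|$, and requires
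$$\|F_c-G\|\le\delta_c,\qquad \operatorname{Lip}(F_c)\le q_c,\qquad \operatorname{Lip}(G)\le q_G \tag{L}$$
on the states visited within $H$ steps of $u_0$ and $y$. The recursion $\|e_c(h,j+1)\|\le\delta_c+\min(q_c,q_G)\|e_c(h,j)\|$ gives the envelope
$$\|e_c(h,j)\|\le B_{c,j}:=\delta_c\sum_{k<j}\min(q_c,q_G)^k. \tag{1}$$
For $\mathcal H=\{h\}$, their Theorem 4.1 states that $|E_c-\frac hHP_c|\le\varepsilon_c$. The regret is then at most the sum of the radii of the selected and oracle candidates. Their radius equals
$$\frac1H\Bigg[\sum_{j\le h}\frac{\min\{d(q_c^j+q_G^j),\,2B_{c,j}\}}{\|u_{h+j}\|}+\sum_{h<j\le H}\frac{B_{c,j}}{\|u_{h+j}\|}\Bigg] \tag{2}$$
plus a nonnegative normalization term. The second sum survives even when $d=0$. Removing it requires a new score or a new hypothesis.

**Proposition 2.1 (Hindcast regret without drift).** *Let $H>h$ and $\delta>0$. There are nonexpansive instances with $d=0$ and $\delta_c\le\delta$ whose hindcast regret is arbitrarily close to $\delta(H-h)(H-h+1)/(2H)$.*

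*Proof.* Let $G$ be the identity on $\mathbb R^2$ and $u_t=(1,0)$. For $0<\delta'<\delta$, take
$$F_A(a,b)=(a,b+\delta'),\qquad F_B(a,b)=\big(a,\;b+\min\{\delta,(h\delta-b)_+\}\big).$$
The errors at lead $j$ are $j\delta'$ and $\min(j,h)\delta$, so every replay prefers $A$. Let $\delta'\uparrow\delta$. ∎

## 3 Support-Only Proxy Selection

Suppose the selector can compute vectors $v_j$ with $\|v_j-u_{h+j}\|\le r_j$. Define
$$A_c=\frac1H\sum_{j=1}^H\frac{\|F_c^j(y)-v_j\|}{\|v_j\|},\qquad \hat c_{\rm PX}\in\arg\min_cA_c .$$
We use three proxies. When several error bounds are known, we take at each $j$ the proxy with the smallest one.

**Candidate proxy.** Take $v_j=F_c^j(y)$ for any $c$. By (1), we may use $r_j=B_{c,j}$.

**Periodic proxy.** Take $v_j=u_{j-(k_j-1)h}$ with $k_j=\lceil j/h\rceil$, which is the seasonal naive forecast. Since $\|u_{h+i}-u_i\|\le q_G^id$, telescoping gives
$$r_j=D_j:=d\sum_{i=0}^{k_j-1}q_G^{\,j-ih}. \tag{3}$$

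**Analytic proxy.** Rescale time so that frame $t$ occurs at $t/h$. The replay window is then $I=[0,1]$ and the forecast window is $I'=[1,1+\tau]$. Throughout, $\Omega\ne\mathbb C$ is an open convex set that is symmetric about the real axis and contains $[0,\infty)$. In particular, $\Omega+s\subset\Omega$ for $s\ge0$. Consider the hypothesis
$$u_t=U(t/h)\ \text{ for a holomorphic }U:\Omega\to\mathcal X_{\mathbb C}\text{ with }\|U\|\le M_0. \tag{T}$$
Let $\psi$ be the Riemann map of $\Omega$ onto the unit disc with $\psi(0)=0$ and $\psi'(0)>0$. It is real and increasing on $\Omega\cap\mathbb R$. Set
$$z_t=\psi(t/h),\qquad b(z)=\prod_{t=0}^h\frac{z-z_t}{1-z_tz},\qquad \beta_j=b(z_{h+j}).$$
Osipenko's recovery formula, applied to the frames, is
$$v_j=\sum_{t=0}^h\frac{\beta_j\,(1-z_{h+j}^2)}{b'(z_t)(z_{h+j}-z_t)(1-z_{h+j}z_t)}\,u_t. \tag{4}$$
Appendix A.1 shows that under (T) we may use
$$r_j=M_0\beta_j,\qquad\text{and that}\qquad 0<\beta_j\le\beta_H\le\psi(1+\tau)^{h+1}. \tag{5}$$

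## 4 PDE Support-to-Future Transfer

We first treat unrestricted selectors and then hindcasting. The last subsection verifies the analytic hypotheses.

### 4.1 From observed support to optimal regret

Write $\rho_j=r_j/\|u_{h+j}\|$, $\bar\rho=H^{-1}\sum_j\rho_j$ and $\rho=\max_j\rho_j$.

**Theorem 4.1 (Proxy transfer).** *If $\rho<1/2$, then every beam satisfies*
$$|E_c-A_c|\le\frac{\bar\rho+\rho E_c}{1-\rho},\qquad E_{\hat c_{\rm PX}}-E_\star\le\frac{2(\bar\rho+\rho E_\star)}{1-2\rho}. \tag{6}$$
*Under (L), the candidate and periodic proxies give $\bar\rho\le\min_c\varepsilon_c$.*

To first order in the errors, the smallest radius in the beam therefore replaces the radii of the selected and oracle candidates. The new bound also vanishes with $d$ at every horizon. The next theorem shows that no selector improves on it by more than a constant.

**Theorem 4.2 (Minimax regret).** *Consider instances whose frames have norm at least one.*

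*(a) Let $q\ge1$ and $h\le H$. Put $Q_j=\sum_{k<j}q^k$ and assume $\delta Q_H\le1/8$. Over instances satisfying (L) with $q_c,q_G\le q$, $\delta_c\le\delta$ and drift at most $d$, the minimax regret lies in $[R/3,\,9R]$, where*
$$R=\min\Big\{\delta,\ \frac{d}{\sum_{k=1}^hq^{-k}}\Big\}\cdot\frac1H\sum_{j=1}^HQ_j .$$

*(b) Let the prefix be $u_0,\dots,u_h$, and assume $M_0\ge2$ and $M_0\beta_H\le1/4$. Over instances satisfying (T) with $E_\star=0$, the minimax regret lies in $[M_0\bar\beta/3,\,4M_0\bar\beta]$, where $\bar\beta=H^{-1}\sum_j\beta_j$.*

*Proxy selection attains both upper bounds. Both lower bounds hold in $\mathbb R^3$.*

For $q=1$, part (a) gives $R=\frac{H+1}2\min\{\delta,d/h\}$. When $d\ge h\delta$, this is the mean envelope (1), which every candidate satisfies. In that regime Lipschitz stability alone cannot justify any selector, and further information about the flow is needed. The proofs are in Appendix A.

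### 4.2 Sharp guarantees for hindcasting

Fix $\sigma\in(0,1]$ with $\sigma h\ge1$. Call a candidate *$(K,M,\xi)$-regular* if the following two conditions hold.

- **(R1)** We have $K^{-1}\le\|u_t\|/\|y\|\le K$ for $0\le t\le N$. Each iterate $F_c^k$, $0\le k\le N$, is $K$-Lipschitz on $\{F_c^j(u_t):t,j\ge0,\ t+j\le N\}$.
- **(R2)** For each lead $1\le j\le\sigma h$, there is a holomorphic $\varphi_j:\Omega\to\mathcal X_{\mathbb C}$ such that
$$\|\varphi_j\|\le M\|y\|,\qquad \|\varphi_j(t/h)-e_c(t,j)\|\le\xi\|y\|\quad(0\le t\le N-j).$$

Thus short rollouts must depend analytically on their starting time, up to a defect $\xi$. The candidate need not be accurate, since $M$ may be of order one.

For a compact interval $J\subset\Omega\cap\mathbb R$, let $w_J$ be the bounded harmonic function on $\Omega\setminus J$ that equals $1$ on $J$ and $0$ on $\partial\Omega$. Define
$$\theta=w_I(1+\tau),\qquad \theta'=w_{I'}(0).$$
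Both numbers lie in $(0,1)$.

**Theorem 4.3 (Hindcast transfer and oracle inequality).** *Suppose the candidates are $(K,M,\xi)$-regular. There is a constant $C$, depending only on $\Omega,\tau,\sigma,K$ and $|\mathcal H|$, such that for every $\eta\in(0,1]$ and $n=\log(e/\eta)$,*
$$P_c+\xi\le M\eta\quad\Longrightarrow\quad E_c\le CM\,e^{Cn^2/h}\,\eta^{\theta}/n, \tag{7}$$
$$E_c+\xi\le M\eta\quad\Longrightarrow\quad P_c\le CM\,e^{Cn^2/h}\,\eta^{\theta'}, \tag{8}$$
$$E_\star+\xi\le M\eta\quad\Longrightarrow\quad E_{\hat c_{\rm HC}}\le CM\,e^{Cn^2/h}\,\eta^{\theta\theta'}/n. \tag{9}$$

No drift or envelope is added to these bounds, and $C$ is independent of the dimension and the number of steps. The factor $e^{Cn^2/h}$ accounts for finite sampling and is bounded when $\eta\ge e^{-\sqrt h}$. If $E_\star=\xi=0$, taking $n$ to be a small multiple of $h$ gives $E_{\hat c_{\rm HC}}\le CMe^{-h/C}$, after enlarging $C$.

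**Intuition.** Stability turns one long replay into error bounds for short rollouts from every observed origin. Analyticity carries these bounds to future origins. We then divide the forecast into blocks of about $h/n$ steps. Blocks of this length change the continuation bound only by a constant, while their error bounds form a geometric series. Forward in time, the largest errors occur in the last $1/n$ of the window, which explains the logarithm in (7). Backward in time they occur first and can persist, so (8) has no such gain.

**Theorem 4.4 (Sharpness).** *Fix $\Omega,\tau,\sigma,|\mathcal H|$, $K\ge2$ and $M>0$. There are $\kappa,\eta_0>0$, independent of $h$, with the following property. For every $\eta\in(0,\eta_0]$ and each of (7), (8), (9), some $(K,M,0)$-regular instance in $\mathbb R^3$ satisfies the hypothesis and has, respectively,*
$$E_c\ge\kappa\eta^\theta/n,\qquad P_c\ge\kappa\eta^{\theta'},\qquad E_{\hat c_{\rm HC}}\ge\kappa\eta^{\theta\theta'}/n .$$

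The guarantee for the proxy (4) requires exact frames and knowledge of $\Omega$. Hindcasting needs neither, and with noisy frames it is optimal among all selectors.

**Corollary 4.5 (Optimality under noise).** *Suppose the observed frames are $\tilde u_0,\dots,\tilde u_h$, with $\|\tilde u_t-u_t\|\le\eta\|u_t\|$, and all replays and forecasts start from observed frames. Fix $K\ge2$ and $M>0$. Consider beams that contain $G$ and consist of $(K,M,0)$-regular candidates whose iterates up to order $N$ are globally $K$-Lipschitz. For $e^{-\sqrt h}\le\eta\le\eta_0$, the minimax expected future error is*
$$\Theta\big(\eta^\theta/\log(e/\eta)\big),$$
*and HINDCAST-NOS attains it. The constants and $\eta_0$ are independent of $h$ and $\eta$.*

Appendix B proves these three results.

### 4.3 PDE flow analyticity

Consider the periodic equations
$$\partial_tu+v\partial_xu=D\partial_{xx}u,\qquad \partial_tu+u\partial_xu=\nu\partial_{xx}u,\qquad \partial_t\omega+\mathbf v\cdot\nabla\omega=\nu\Delta\omega,$$
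where $D,\nu>0$ and $\mathbf v$ is the Biot–Savart velocity of the mean-zero two-dimensional vorticity $\omega$. Frames are obtained by a fixed bounded linear map from continuous fields to $\mathcal X$, such as grid sampling. Let the replay window be the physical interval $[T_0,T_0+T]$ with $T_0>0$.

Time analyticity of such flows is classical (Foias and Temam, 1979). Appendix C proves the form we need.

**Proposition 4.6 (The three flows).** *For each equation and every continuous initial condition, (T) holds on a half-strip $\Omega=\{\operatorname{Re}z>-a,\ |\operatorname{Im}z|<a\}$, with $a>0$ and $M_0$ independent of $h$ and $H$.*

Fix the two physical windows and suppose $U$ does not vanish on them. By (5) and (6), for large $h$ and **every** beam,
$$E_{\hat c_{\rm PX}}-E_\star\le C(1+E_\star)\,\psi(1+\tau)^{h+1},\qquad \psi(1+\tau)<1, \tag{10}$$
with $C$ independent of $h$ and of the beam.

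**Proposition 4.7 (Regular candidates).** *Assume (T) and the frame-norm bound in (R1). A candidate is regular with $\xi=0$ in either of the following cases.*

*(i) $F_c$ is linear and $\|F_c^k\|\le K$ for $k\le N$. One may take $\sigma=1$ and $M=(K+1)M_0/\|y\|$.*

*(ii) $F_c=\mathrm{id}+f/h$, where $f$ is $\Lambda$-Lipschitz on $\mathcal X$ and extends holomorphically, with bound $V$, to the $r$-neighborhood of $U(\Omega)$. One may take $\sigma=\min\{1,r/(2V)\}$ and $M=(2M_0+r)/\|y\|$, provided $K\ge e^{\Lambda(1+\tau)}$.*

On a finite grid, every real-analytic $f$ has the extension required in (ii) once the half-strip of Proposition 4.6 is narrowed. This includes networks with tanh or GELU activations. The width may depend on the network and the grid.

## 5 Comparisons and Limitations

**Lipschitz hypotheses.** Take $q=1$, $H\ge2h$ and frame norms of order one. The earlier radius (2) has order $H\delta$ for every drift, and Proposition 2.1 shows that hindcasting can incur this regret. The optimal order is $H\min\{\delta,d/h\}$.

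**Refining the time step.** Fix the physical windows and a nonzero drift. Consider candidates with a fixed vector-field error, so that $\delta_c\asymp1/h$ and $q_c,q_G=1+O(1/h)$. Then (2) stays bounded away from zero as $h$ grows, while (10) decays exponentially.

**One-step selection.** No analogue of (9) holds for conventional NOS. In Theorem B.2 of Anonymous (2026), the one-step winner has future error at least $1/16$ while $E_\star=O(1/H)$. For fixed $\tau$, that example is uniformly regular by Proposition 4.7(i).

**Scope.** Some condition like (R2) is necessary for hindcasting. Appendix B.4 gives a stable candidate on an analytic trajectory with $P_c=0$ and $E_c$ bounded below. Our lower bounds concern the stated classes of dynamics, and an individual PDE may admit better rates. The analytic constants can be poor at small viscosity, and we do not claim that they are numerically useful for a 16-frame prefix.

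## 6 Conclusion

We identified the optimal support-to-future guarantee under Lipschitz stability, and showed that time analyticity makes exponentially small regret attainable for the three benchmark PDEs. For regular candidates, hindcasting obeys a sharp transfer law set by two harmonic measures. Its forecast is accurate whenever the beam contains a sufficiently accurate candidate, uniformly as the time step is refined. With noisy frames and the true map in the beam, no selector has a better worst-case rate.

## References

- Anonymous. Support-only hindcasting for test-time neural operator selection. Submission to ICLR 2027, 2026.
- L. Demanet and A. Townsend. Stable extrapolation of analytic functions. arXiv:1605.09601, 2016.
- C. Foias and R. Temam. Some analytic and geometric properties of the solutions of the evolution Navier–Stokes equations. *J. Math. Pures Appl.*, 58, 1979.
- H. Liang and F. Liu. Shared physics responses recover hidden rankings in neural operator libraries. arXiv:2608.20441, 2026.
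- K. Yu. Osipenko. Optimal interpolation of analytic functions. *Math. Notes*, 12:712–719, 1972.
- K. Yu. Osipenko. Best approximation of analytic functions from information about their values at a finite number of points. *Math. Notes*, 19:17–23, 1976.
- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
- G. Schmeisser and F. Stenger. Sinc approximation with a Gaussian multiplier. *Sampling Theory in Signal and Image Processing*, 6, 2007.
- L. Serrano, J. Han, E. Oyallon, S. Ho, and R. Morel. Test-time generalization for physics through neural operator splitting. arXiv:2602.00884, 2026.
- A. Somalwar, B. D. Lee, G. J. Pappas, and N. Matni. Statistical efficiency of single- and multi-step models for forecasting and control. arXiv:2603.23465, 2026.
- L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics*, 60, 2020.
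- L. Wei, Y. Wang, and H. Ling. ProtocolMatch: Protocol-dependent model selection for scientific dynamics forecasting. arXiv:2610.10239, 2026.

## A Proofs for Proxy Selection

### A.1 The analytic proxy

Put $f=U\circ\psi^{-1}$ and $z=z_{h+j}$. For $z<r<1$, the residue theorem gives
$$f(z)-v_j=\frac1{2\pi i}\int_{|\zeta|=r}\frac{b(z)(1-z^2)}{b(\zeta)(\zeta-z)(1-z\zeta)}f(\zeta)\,d\zeta .$$
As $r\uparrow1$, the modulus of the kernel converges uniformly to $\beta_j(1-z^2)/|\zeta-z|^2$. This is $\beta_j$ times the Poisson kernel, so $\|u_{h+j}-v_j\|\le M_0\beta_j$. For $0\le z_t<z<1$, each factor of $b(z)$ is positive, increasing in $z$, and at most $z$. This proves (5).

### A.2 Proof of Theorem 4.1

Let $a$ and $\hat a$ be the $j$th summands of $HE_c$ and $HA_c$. We have $\|v_j\|/\|u_{h+j}\|\in[1-\rho_j,1+\rho_j]$. The triangle inequality then gives
$$(1-\rho_j)(1+\hat a)\le1+a\le(1+\rho_j)(1+\hat a).$$
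Hence $|a-\hat a|\le\rho_j(1+\hat a)\le\rho_j(1+a)/(1-\rho)$. Averaging over $j$ proves the first bound.

Apply it to $\hat c_{\rm PX}$ and to an oracle. The regret $\Delta$ satisfies $(1-\rho)\Delta\le2\bar\rho+\rho(\Delta+2E_\star)$, which is the second bound.

Finally, under (L) we have $r_j\le\min\{D_j,B_{c,j}\}$ for every $c$, and $D_j=dq_G^j$ for $j\le h$. Termwise comparison with (2) gives $\bar\rho\le\varepsilon_c$. ∎

### A.3 Proof of Theorem 4.2

Both lower bounds use the standard two-point argument. We build maps $G_\pm$ with a common prefix and take the beam $\{G_+,G_-\}$. Either map may be the truth, and $E_\star=0$ in both cases. The selector has the same input in both cases, so in one of them it chooses the wrong map with probability at least $1/2$.

**(a), upper bound.** Put $\gamma_d=d/\sum_{k=1}^hq^{-k}$, $\gamma=\min\{\delta,\gamma_d\}$ and $\bar Q=H^{-1}\sum_jQ_j$. Then $R=\gamma\bar Q$. Since $q\ge1$, equation (3) gives
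$$D_j\le\gamma_d\sum_{k=1}^{hk_j}q^{j-k}\le\gamma_d(Q_j+h-1).$$
We may therefore take $r_j=\min\{\delta Q_j,\gamma_d(Q_j+h-1)\}\le\gamma(Q_j+h-1)$.

Using $\bar Q\ge(H+1)/2$ and $Q_H\ge H\ge h$, we obtain $\bar\rho\le3R$ and $\rho\le\min\{1/8,\,2\gamma Q_H\}$. By (1), $E_\star\le\delta\bar Q$, so $\rho E_\star\le2R\delta Q_H\le R/4$. Now (6) bounds the regret by $26R/3\le9R$.

**(a), lower bound.** Let $\alpha=\gamma/\sqrt2$ and $S(x)=qx+\min\{\alpha,(-qx)_+\}$. The function $S$ is $q$-Lipschitz, fixes $0$, and equals $qx+\alpha$ for $x\le-\alpha/q$. It is within $\alpha$ of $qx+\alpha$ everywhere. Define
$$G_+(x_0,x_1,x_2)=(x_0,\,qx_1+\alpha,\,S(x_2)),\qquad G_-(x_0,x_1,x_2)=(x_0,\,S(x_1),\,qx_2+\alpha).$$
Both maps are $q$-Lipschitz, and $\|G_+-G_-\|\le\gamma\le\delta$ everywhere.

With $a_k=\alpha\sum_{i=1}^kq^{-i}$, both maps generate the prefix $u_{h-k}=(1,-a_k,-a_k)$, of any length. Its drift is $\sqrt2a_h\le d$. The two futures are $(1,\alpha Q_j,0)$ and $(1,0,\alpha Q_j)$. They are $\gamma Q_j$ apart and have norm at most $3/2$. The wrong candidate thus has error at least $2R/3$.

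**(b).** The upper bound is (6) with $\rho\le1/4$ and $\bar\rho\le M_0\bar\beta$. For the lower bound, take
$$U_\pm=\big(1,\ \psi,\ \pm2^{-1/2}M_0\,b\circ\psi\big).$$
Then $\|U_\pm\|^2\le2+M_0^2/2\le M_0^2$, and the prefixes agree. Each sequence of frames consists of distinct points, so it is an orbit of some map $G_\pm$. The future frames are $\sqrt2M_0\beta_j$ apart and have norm at most $3/2$. The wrong candidate has error at least $2M_0\bar\beta/3$. ∎

## B Proofs for Hindcasting

Below, $C$ and $\kappa$ denote large and small positive constants with the dependencies allowed in the statement being proved.

For a compact interval $J\subset\Omega\cap\mathbb R$, let $\Phi_J$ map $\Omega\setminus J$ conformally onto an annulus $\{\mu<|\zeta|<1\}$, with $J$ corresponding to the inner circle. Then
$$w_J=\log|\Phi_J|/\log\mu .$$
The map is unique up to rotation, so by symmetry we may assume $\Phi_J(\bar z)=\overline{\Phi_J(z)}$. On the real axis outside $J$, both $\Phi_J$ and $\Phi_J'$ are real and nonzero. Consequently $w_J$ decreases away from $J$ along the real axis, with nonvanishing derivative.

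### B.1 Sampling and continuation

The first lemma adapts the Gaussian-window contour argument of Schmeisser and Stenger (2007). An extra sinc factor makes the weights uniformly summable.

**Lemma B.1 (Local sampling).** *Let $m\ge1$ be an integer. Let $f$ be holomorphic near the square $|\operatorname{Re}z|,|\operatorname{Im}z|\le m+\frac12$, with $\|f\|\le1$ on the square. For real $|x|\le\frac12$ and an absolute constant $C$,*
$$\|f(x)\|\le C\sum_{|k|\le m}\frac{\|f(k)\|}{1+k^2}+Ce^{-m}.$$

*Proof.* Assume $x\ne0$ and set $W(z)=e^{-z^2/m}\sin(z)/z$. Integrate
$$\frac{f(z)\,W(z-x)\sin\pi x}{(z-x)\sin\pi z}$$
around the square. The residue at $x$ is $f(x)$. The residue at an integer $k$ has norm at most $\|f(k)\|\min\{1,|k-x|^{-2}\}$.

On the boundary, write $v=|\operatorname{Im}z|$. There we have
$$|z-x|\ge m,\qquad |\sin\pi z|\ge\kappa e^{\pi v},\qquad |\sin(z-x)|\le e^v,\qquad v^2/m\le v+1.$$
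The integrand therefore has norm at most
$$Cm^{-2}\exp\big(-(\pi-2)v-(\operatorname{Re}z-x)^2/m\big)\le Cm^{-2}e^{-m}.$$
The last step uses $v\ge m$ on the horizontal sides and $|\operatorname{Re}z-x|\ge m$ on the vertical sides. The perimeter is $8m+4$, and the claim follows. ∎

Let $(J,\tilde J)$ be either $(I,I')$ or $(I',I)$. Let $x_*$ be the endpoint of $\tilde J$ outside $J$, and put $\vartheta=w_J(x_*)$. Write $J_\lambda$ for $J$ with length $\lambda$ removed from each end.

**Lemma B.2 (Continuation from a mean).** *There is $\lambda_0>0$ such that the following holds for $0\le\lambda\le\lambda_0$, $A\ge1$ and $n\ge0$. If $f:\Omega\to\mathcal X_{\mathbb C}$ is holomorphic, $\|f\|\le1$, and $\int_{J_\lambda}\|f\|\le Ae^{-n}$, then*
$$\|f(x)\|\le CA\exp\big(-n(\vartheta-C\lambda+\kappa|x-x_*|)\big)\qquad(x\in\tilde J).$$

*Proof.* Take $\lambda\le|J|/4$ and write $J_\lambda=[\alpha,\beta]$. Let $x\in\tilde J$ have distance at least $\gamma>0$ from $J_\lambda$. Let $\omega_x$ be harmonic measure for $\Omega\setminus J_\lambda$ at $x$, restricted to $J_\lambda$. Its mass is $w=w_{J_\lambda}(x)$. By domain monotonicity it is dominated by harmonic measure for $\widehat{\mathbb C}\setminus J_\lambda$, whose density is
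$$p(s)=\frac{\sqrt{(x-\alpha)(x-\beta)}}{\pi|x-s|\sqrt{(s-\alpha)(\beta-s)}}\le\frac{C_\gamma}{\sqrt{(s-\alpha)(\beta-s)}}. \tag{11}$$
In particular, $\|p\|_{3/2}\le C_\gamma$.

The function $\log\|f\|$ is subharmonic and nonpositive. Jensen's and Hölder's inequalities give
$$\log\|f(x)\|\le\int\log\|f\|\,d\omega_x\le3w\log\bigg(\frac{\|p\|_{3/2}}{w}\Big(\int_{J_\lambda}\|f\|\Big)^{1/3}\bigg).$$
Since $w^{-3w}$ is bounded on $(0,1]$,
$$\|f(x)\|\le C_\gamma Ae^{-nw_{J_\lambda}(x)}. \tag{12}$$

Next we compare $w_{J_\lambda}$ with $w_J$. Let $g_\lambda$ be the Green function of $\widehat{\mathbb C}\setminus J_\lambda$ with pole at infinity. It is bounded below on $\partial\Omega$ by a positive constant, uniformly in $\lambda$. The maximum principle gives $1-w_{J_\lambda}\le Cg_\lambda$. For $s\in J\setminus J_\lambda$,
$$g_\lambda(s)=\operatorname{arcosh}\frac{|2s-\alpha-\beta|}{\beta-\alpha}\le C\sqrt\lambda .$$
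Let $x$ lie in the half of $\tilde J$ containing $x_*$. By (11) applied to $J$, the set $J\setminus J_\lambda$ has harmonic measure at most $C\sqrt\lambda$ in $\Omega\setminus J$ at $x$. The bounded harmonic function $w_J-w_{J_\lambda}$ is at most $C\sqrt\lambda$ on this set and vanishes on the rest of the boundary. Using also that $w_J'\neq0$, we obtain
$$w_{J_\lambda}(x)\ge w_J(x)-C\lambda\ge\vartheta+\kappa|x-x_*|-C\lambda. \tag{13}$$
Together with (12) for $\gamma=|\tilde J|/2$, this proves the claim on that half.

By (13), we can fix $\lambda_0\le|J|/4$ so that $w_{J_{\lambda_0}}\ge\vartheta+\kappa_1$ at the midpoint of $\tilde J$, for some $\kappa_1>0$. By monotonicity the same bound holds on the half adjacent to $J$. On that half, apply (12) to $J_{\lambda_0}\subset J_\lambda$ with $\gamma=\lambda_0$, and decrease $\kappa$ to at most $\kappa_1/|\tilde J|$. ∎

### B.2 Proof of Theorem 4.3

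Rescale so that $\|y\|=1$, and drop the subscript $c$ from $e_c$. Each hypothesis implies $\xi\le M\eta$.

**Step 1: restarts and blocks.** For $t_0\le t$ and $t+j\le N$, insert the state $F_c^{t-t_0+j}(u_{t_0})$ and use (R1). This gives
$$\|e(t,j)\|\le\|e(t_0,t-t_0+j)\|+K\|e(t_0,t-t_0)\|. \tag{14}$$
For a block length $s\ge1$, telescope through the states $F_c^{i-ks}(u_{t+ks})$, as in the usual global error estimate for one-step integrators. For $t+i\le N$ this gives
$$\|e(t,i)\|\le K\sum_{0\le k<i/s}\big\|e\big(t+ks,\min\{s,i-ks\}\big)\big\|. \tag{15}$$

Taking $s=\lfloor\sigma h\rfloor\ge\sigma h/2$ and using (R2) yields
$$P_c\le CM,\qquad E_c\le CM. \tag{16}$$
Fix a large $n_0$ and a small $\kappa_0\le1$. If $n\le n_0$ or $n\ge\kappa_0h$, then (16) implies (7) and (8) after enlarging $C$. So assume $n_0\le n\le\kappa_0h$, and set
$$s=\lfloor h/n\rfloor,\qquad m=\lceil n\rceil,\qquad \lambda=\frac{s+m}h\le\frac1n+\frac{2n}h .$$
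We choose $n_0$ and $\kappa_0$ so that $s\le\sigma h$ and $\lambda\le\lambda_0$, and so that every square of half-side $(m+1)/h$ centered on $[0,1+\tau]$ lies in $\Omega$. Note that $s\ge h/(2n)$.

**Step 2: short rollouts in the controlled window.** For (7), take $J=I$ and $(t_0,\ell)=(0,h)$. For (8), take $J=I'$ and $(t_0,\ell)=(h,H)$. In either case the hypothesis gives
$$\sum_{i=1}^{\ell}\|e(t_0,i)\|\le ChM\eta.$$
Fix $1\le j\le s$ and put $f=\varphi_j/M$. Summing (14) over $t$ and applying (R2), we get
$$\sum_{t=t_0}^{t_0+\ell-s}\|f(t/h)\|\le Ch\eta .$$
Apply Lemma B.1 to $z\mapsto f((t+z)/h)$ for each integer $t\in[t_0+m,\ t_0+\ell-s-m]$. The cells of length $1/h$ centered at these points $t/h$ cover $J_\lambda$. Integrating over the cells and summing gives
$$\int_{J_\lambda}\|f\|\le C\eta+Ce^{-m}\le Ce^{-n}.$$

**Step 3: short rollouts in the other window.** Apply Lemma B.2 and use $n\lambda\le1+2n^2/h$. With $Y=\eta^\vartheta e^{Cn^2/h}$,
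$$\|e(t,j)\|\le CMYe^{-\kappa n|t/h-x_*|}+\xi \tag{17}$$
whenever $t/h\in\tilde J$, $1\le j\le s$ and $t+j\le N$.

**Step 4: summing blocks.** Insert (17) into (15). There are at most $Cn$ blocks. Since $ns/h\ge1/2$, the exponential terms sum to at most a constant times the largest one.

For (7) we have $x_*=1+\tau$, so
$$\|e(h,i)\|\le CMYe^{-\kappa n(H-i)/h}+Cn\xi .$$
Because $n\le h$,
$$\frac1H\sum_{i=1}^He^{-\kappa n(H-i)/h}\le\frac1H\Big(1+\frac h{\kappa n}\Big)\le\frac Cn .$$
Also $n\xi\le Mn\eta\le CM\eta^\theta/n$, because $\theta<1$. Dividing by the frame norms proves (7).

For (8), every rollout inside the replay window satisfies $\|e(t,i)\|\le CMY+Cn\xi\le CMY$. This bounds every term of $P_c$.

**Step 5: the oracle inequality.** Apply (8) to an oracle and use the minimality of $\hat c_{\rm HC}$. This gives
$$P_{\hat c_{\rm HC}}+\xi\le M\eta_1,\qquad \eta_1=Z\eta^{\theta'},\qquad Z=Ce^{Cn^2/h}\ge1.$$
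If $\eta_1>1$, then $\eta^{\theta\theta'}/n\ge\kappa\eta^{\theta'}\ge\kappa/Z$, and (9) follows from (16).

Otherwise put $n_1=\log(e/\eta_1)\in[1,n]$. Then $\theta'n\le n_1+\log Z\le Zn_1$. Applying (7) with $\eta_1$ yields
$$E_{\hat c_{\rm HC}}\le CMe^{Cn^2/h}Z^{1+\theta}\,\eta^{\theta\theta'}/n,$$
which is (9) after enlarging $C$. ∎

### B.3 Proof of Theorem 4.4

**Extremal functions.** For $J\in\{I,I'\}$ and $\eta<1$, let $k$ be the least integer with $\mu^k\le\eta$. Consider the annulus analogue of a Chebyshev polynomial,
$$g=\tfrac12\big(\Phi_J^k+\mu^{2k}\Phi_J^{-k}\big).$$
The boundary values of $\Phi_J$ on the two sides of $J$ are conjugate and have modulus $\mu$. Hence $g$ is continuous across $J$, and it is holomorphic on $\Omega$ by Morera's theorem. It is real on the real axis.

The second term of $g$ is no larger in modulus than the first, and at real points outside $J$ the two have the same sign. Since $\mu\eta<\mu^k\le\eta$, it follows that
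$$|g|\le1\text{ on }\Omega,\qquad |g|\le\eta\text{ on }J,\qquad \kappa\eta^{w_J(x)}\le|g(x)|\le\eta^{w_J(x)}\quad\big(x\in(\Omega\cap\mathbb R)\setminus J\big). \tag{18}$$

**Realization by candidates.** Let $O$ rotate $\mathbb R^2$ by the angle $1/N$, and put $p_t=O^t(1,0)$. On $\mathbb R^2\times\mathbb R$, take $G(p,z)=(Op,z)$ and $u_t=(p_t,0)$.

By Cauchy's estimate, $g$ is $C$-Lipschitz on $[0,1+\tau]$. Also $\|p_t-p_{t'}\|\ge|t-t'|/(2N)$ for $0\le t,t'\le N$. Hence $p_t\mapsto g(t/h)$ extends to a $C$-Lipschitz function $\Gamma:\mathbb R^2\to\mathbb R$. Define
$$F_g(p,z)=\big(Op,\ z+a\Gamma(Op)-a\Gamma(p)\big).$$
Its iterates are $F_g^j(p,z)=(O^jp,\ z+a\Gamma(O^jp)-a\Gamma(p))$. Fix $0<a\le\min\{1,M/4\}$ small enough that all of them are $2$-Lipschitz. The errors are
$$e(t,j)=a\big(0,\ 0,\ g((t+j)/h)-g(t/h)\big). \tag{19}$$
Since $\Omega+j/h\subset\Omega$, the candidate is $(K,M,0)$-regular.

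**Sharpness of (7).** Take $J=I$. Then $P_c\le2a\eta\le M\eta$. For small $\eta$, at least $h/n$ future frame times lie within $1/n$ of $1+\tau$. At these times $w_I\le\theta+C/n$, so $|g|\ge\kappa\eta^\theta$. Therefore
$$E_c\ge\frac aH\sum_{i=1}^H|g(1+i/h)|-a\eta\ge\kappa\eta^\theta/n. \tag{20}$$

**Sharpness of (8).** Take $J=I'$. Then $E_c\le2a\eta\le M\eta$. For $h/2\le i\le h$, equations (18) and (19) give
$$\|e(0,i)\|\ge a\big(\kappa\eta^{\theta'}-\eta^{w_{I'}(1/2)}\big).$$
Since $w_{I'}(1/2)>\theta'$, the longest replay alone yields $P_c\ge\kappa\eta^{\theta'}$ for small $\eta$.

**Sharpness of (9).** Let $B$ be the candidate just constructed. Let $A$ be the candidate for (7) at level $\eta_1=\kappa_1\eta^{\theta'}$, where $\kappa_1$ is small enough that $P_A<P_B$. The two candidates share the same true trajectory. In the beam $\{A,B\}$ we have $E_\star\le M\eta$. Hindcasting selects $A$, and (20) gives $E_A\ge\kappa\eta^{\theta\theta'}/n$. ∎

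### B.4 Noise and the role of regularity

**Proof of Corollary 4.5.** Take $\eta_0\le1/2$. Noise changes each replay error by at most $K(K+1)\eta\|y\|$, and each normalization by a factor of at most two. The observed scores $\tilde P_c$ therefore satisfy
$$\tilde P_c\le C(P_c+\eta),\qquad P_c\le C(\tilde P_c+\eta).$$
The candidate $G$ has noiseless score zero, so the selected candidate has $P_c\le C\eta$. Since $n\le1+\sqrt h$, inequality (7) gives $E_c\le C\eta^\theta/n$. Starting the forecast from $\tilde u_h$ adds at most $K^2\eta$.

For the lower bound, take $g$ from (18) with $J=I$, and use the beam $\{F_g,F_{-g}\}$. Either member may be the truth, with orbit $(p_t,\pm ag(t/h))$. In both cases $(p_t,0)$ is an admissible observation for $t\le h$. Both candidates are regular, because the wrong one has twice the errors in (19), up to sign.

Started from $(p_h,0)$, the wrong candidate misses frame $h+i$ by $a|2g(1+i/h)-g(1)|$. All frame norms are at most $\sqrt2$, so as in (20) its future error is at least $\kappa\eta^\theta/n$. In one of the two cases, any selector chooses it with probability at least $1/2$. ∎

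**Stability alone is insufficient.** The construction of $F_g$ and the verification of (R1) use only that $g$ is Lipschitz. Taking $g(x)=(x-1)_+$ in (19) gives $P_c=0$ and $E_c\ge a\tau/2$ for every $h$.

## C Proofs for the PDE Flows

**Proof of Proposition 4.6.** Each equation has the form
$$\partial_tu=\nu\Delta u+\operatorname{div}\mathcal N(u),$$
with $\nu=D$ in the first case. The flux $\mathcal N(u)$ is $-vu$, $-u^2/2$ or $-(\mathcal K*u)u$, where the periodic Biot–Savart kernel $\mathcal K$ is integrable. In each case $\mathcal N$ is a continuous polynomial map on complex continuous fields. It is therefore holomorphic, and it is bounded and Lipschitz on bounded sets.

The real solutions are global. By the maximum principle, $\|u(s)\|_\infty\le A$ for all $s\ge0$, where $A>0$ is any bound on the initial condition. For $|\arg z|\le\pi/4$, integrating the modulus of the complex Gaussian kernel and of its gradient gives
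$$\|e^{\nu z\Delta}\|_{\infty\to\infty}\le C_0,\qquad \|e^{\nu z\Delta}\operatorname{div}\|_{\infty\to\infty}\le C_0(\nu|z|)^{-1/2}.$$

Let $\Sigma=\{0<|z|<r_0,\ |\arg z|<\pi/4\}$. On holomorphic functions $W$ on $\Sigma$ with $\sup_z\|W(z)\|_\infty\le2C_0A$, consider the map
$$W\mapsto e^{\nu z\Delta}u(s)+z\int_0^1e^{\nu z(1-r)\Delta}\operatorname{div}\mathcal N(W(rz))\,dr .$$
The linear integral operator acting on $\mathcal N(W)$ has norm at most $2C_0\sqrt{r_0/\nu}$. For small $r_0$, independent of $s$, the map is thus a contraction of this ball. By uniqueness of bounded mild solutions, its fixed point equals $u(s+z)$ for real $z$.

The sets $s+\Sigma$ are convex and symmetric about the real axis. Any nonempty intersection of two of them is connected and contains a real interval, so the extensions agree there. Their union contains $\{\operatorname{Re}z>a',\ |\operatorname{Im}z|<a'\}$ for $a'=\min\{r_0,T_0\}/2$. Define $U(z)$ by applying the frame map to $u(T_0+Tz)$, and take $a=a'/T$. ∎

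**Proof of Proposition 4.7.** In both cases set
$$\varphi_j(z)=F_c^j(U(z))-U(z+j/h).$$
In case (i), this function is holomorphic and bounded by $(K+1)M_0$.

In case (ii), $\operatorname{Lip}(F_c^k)\le(1+\Lambda/h)^N\le e^{\Lambda(1+\tau)}$ on $\mathcal X$. Each complex step moves the state by at most $V/h$. For $j\le\sigma h$, the iterates therefore remain within $r/2$ of $U(z)$. Thus $\varphi_j$ is holomorphic and bounded by $2M_0+r$. ∎

For the remark following the proposition, let $\mathcal X$ be finite-dimensional. The closure of $U([0,\infty))$ is a compact subset of $\mathcal X$, so a real-analytic $f$ has a bounded holomorphic extension to a complex neighborhood of it. By Cauchy's estimate, $U'$ is bounded on the half-strip with parameter $a/2$. A sufficiently narrow half-strip is therefore mapped into that neighborhood with a positive margin.
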